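# Instance-Optimal Composite Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical cost of a given composite Federated Learning (FL) problem, for an arbitrary convex regularizer and without data similarity. The cost is a Gaussian average of the convex conjugate of the objective. A one-pass algorithm reaches the corresponding error level at the accelerated linear rate, with one $d$-dimensional message per worker and round. A finite-sample lower bound shows that this level is locally optimal. Asymptotically, the algorithm is within a factor of two of the local minimax risk, with no need for an active manifold, strict complementarity, or second derivatives. For $\ell_1$-regularized logistic regression, it attains the exact optimal constant and returns a sparse model.

## 1. Introduction

In FL, $n$ workers train a common model through a server while keeping their data local. Structure such as sparsity, low rank, or feasibility is imposed by a regularizer, which leads to

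$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,\quad f_i(x):=\mathbb E_{\zeta\sim P_i}f_i(x;\zeta). \tag{1}
$$

Here $g$ is convex and may be non-smooth. The distributions $P_i$ are unrelated, and each may be uniform on a finite dataset.

Zhang, Hu, and Johansson [1] solve (1) by communicating pre-proximal models and correcting client drift. They prove linear convergence to a neighborhood whose size depends on the total gradient variance and on a bound for $\partial g$. Their experiments indicate that this neighborhood is too large. Removing the subgradient term would not settle the matter, because a regularizer also suppresses noise. For instance, small noise in a strictly inactive coordinate of a sparse model does not move the solution. This raises the question: *for a given problem, what is the smallest achievable neighborhood, and can a federated algorithm reach it?*

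The classical route to such guarantees is to linearize the solution map and average. Both steps can fail for (1). Take $f_i(x;\zeta)=x^2/2+\zeta x$ with $\zeta\sim\mathcal N(0,1)$, constrained to $x\ge0$. A worker that fits $m$ samples with mean $\bar\zeta$ obtains the post-proximal model $(-\bar\zeta)_+$. With step size $\eta<1$, its pre-proximal model is $(-\bar\zeta)_+-\eta(\bar\zeta)_+$. Both have a bias of order $m^{-1/2}$, which averaging over workers does not reduce.

### 1.1 Contribution

Let $x^\star$ solve (1), and define

$$
\Delta(x):=F(x)-F(x^\star),\qquad \Phi(u):=\sup_x\{-\Delta(x)-\langle u,x-x^\star\rangle\},\qquad \mathcal R(N):=\mathbb E\,\Phi(Z/\sqrt N).
$$

Here $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma=\frac1n\sum_i\Sigma_i$ and $\Sigma_i$ is the covariance of $\nabla f_i(x^\star;\zeta)$.

- **Finite samples.** We bound the error achievable with $N$ samples from above and below in terms of $\mathcal R$. For sub-Gaussian noise and beyond a burn-in, the two sample complexities match up to one logarithm. The logarithm disappears if the sample losses are strongly convex and may be reused.
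- **Local minimax risk.** For every convex $g$, this risk is asymptotically between $d_\star/(2N)$ and $d_\star/N$, where $d_\star$ is the largest limiting value of $\operatorname{tr}(\Sigma\nabla^2\Phi)$ at zero. Our algorithm satisfies the upper bound.
- **Exact structure.** The output is the exact minimizer of $F$ plus a linear term. This term equals the pooled gradient noise up to a lower-order error.

### 1.2 Related Work

**Composite FL Problems.** FedDA [2] averages dual states to preserve structure. The method of [1] removes similarity assumptions and was extended to non-convex losses in [3]. More recent methods achieve linear speedup [4] or use one proximal step per round [5]. These guarantees are expressed through worst-case constants. Statistical recovery rates appear in [6], under restricted strong convexity and bounded heterogeneity. For unrelated strongly convex losses, a broad class of algorithms needs $\Omega(\sqrt{L/\mu}\log(1/\epsilon))$ rounds, regardless of local computation [7]. Our algorithm has this round complexity, while the guarantee in [1] scales as $(L/\mu)^2$.

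**Instance-Optimal Methods.** For smooth unconstrained problems, the optimal asymptotic error is attained by averaging [8], and finite-sample versions use variance reduction [9, 10, 11]. The closest results to ours are the centralized theories of Duchi and Ruan [12] and of Davis, Drusvyatskiy, and Jiang [13]. They allow constraints or regularizers, under conditions that make the solution map smooth. The function-specific bounds of [14] are attained in one dimension, and [15] treats contractive fixed-point equations. We are not aware of matching bounds for all convex regularizers, even for $n=1$.

**Tools.** Our algorithm combines known ingredients: the anchored gradients of streaming SVRG [9], accelerated dual averaging [16, 17], and restarts under quadratic growth as in [18]. The quantity $\mathcal R$ is an offset complexity in the spirit of [19]. The proofs also use replace-one stability for smooth losses [20], Stein's identity [21], and reweighted data distributions as in [12].

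**Notation.** We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a 1-strongly convex function $\omega$ with $0\le\omega\le\frac\beta2\|\cdot\|^2$. In the Euclidean case, $\omega=\frac12\|\cdot\|_2^2$ and $\beta=1$. For the $\ell_1$-norm, one can take $\beta=\mathcal O(\log d)$. We write $P_{\eta g}$ for the Euclidean proximal operator, $F_u:=F+\langle u,\cdot\rangle$, and $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

A *batch* $\mathcal B$ of size $N$ consists of $N/n$ fresh independent samples at each worker, so all batch sizes are multiples of $n$. The average gradient of worker $i$ is $\nabla f_i(x;\mathcal B)$, and the mean over workers is $\nabla f(x;\mathcal B)$. We let $\xi_{\mathcal B}(x):=\nabla f(x;\mathcal B)-\nabla f(x)$ and $\xi_N:=\xi_{\mathcal B}(x^\star)$. Thus $\xi_N$ has covariance $\Sigma/N$.

## 2. Proposed Algorithm

Algorithm 1 runs in stages indexed by $k$, with communication rounds indexed by $t$. At the start of a stage, the workers may estimate the gradient at an anchor point $a$. In the remaining rounds, they report only gradient differences relative to $a$. Let $A_t:=t(t+1)/2$.

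> **Algorithm 1: Proposed Algorithm**
>
> **Input:** $x^0\in\operatorname{dom}g$, $K$, $T$, $b$, and anchor batch sizes $N_1>0$ and $N_2,\dots,N_K\ge0$.
>
> **For** $k=1,\dots,K$:
>
> 1. If $N_k>0$, broadcast $a=x^{k-1}$ and collect $c=\nabla f(a;\mathcal A)$ on a batch $\mathcal A$ of size $N_k$. Otherwise keep $a$ and $c$.
> 2. Set $x_0=z_0=x^{k-1}$ and $\widehat z_0=0$.
> 3. **For** $t=1,\dots,T$:
>    - **Server:** broadcast $y_t=(A_{t-1}x_{t-1}+tz_{t-1})/A_t$.
>    - **Worker $i$:** send $\nabla f_i(y_t;\mathcal B_t)-\nabla f_i(a;\mathcal B_t)$, where $\mathcal B_t$ is a batch of size $b$.
>    - **Server:** let $G_t$ be $c$ plus the average message, and set $\widehat z_t=\widehat z_{t-1}+tG_t$.
>    - **Server:** set $z_t=\arg\min_v\{\langle\widehat z_t,v\rangle+A_tg(v)+4L\,\omega(v-x_0)\}$.
>    - **Server:** choose $x_t\in\arg\min_v\{\langle G_t,v\rangle+g(v)+L\|v-y_t\|^2\}$.
> 4. Set $x^k=x_T$.
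>
> **Output:** $x^K$.

The algorithm has two features that drive the analysis.

**Pooling the noise before the proximal step.** Let $u=c-\nabla f(a)$. Then $G_t$ is an unbiased estimate of $\nabla f(y_t)+u$, so the inner loop minimizes $F_u$. The noise of the entire anchor batch is therefore averaged before it meets the nonlinearity of $g$. The remaining noise vanishes as $y_t$ approaches $a$.

**Returning a post-proximal model.** In the Euclidean case,

$$
z_t=P_{A_tg/(4L)}\big(x_0-\widehat z_t/(4L)\big),\qquad x_t=P_{g/(2L)}\big(y_t-G_t/(2L)\big).
$$

As in [1, 2], the proximal parameter for $z_t$ grows with the accumulated gradient weight. The output is a proximal point and is never averaged. Only the server needs to know $g$.

## 3. Analysis

We first give finite-sample bounds and then study the asymptotic constant. The proofs are collected in the Appendix.

**Assumption 3.1.** Each sample loss $f_i(\cdot;\zeta)$ is convex and $L_0$-smooth on $\mathbb R^d$, with integrable value and square-integrable gradient. The average $f$ is $L$-smooth.

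**Assumption 3.2.** The function $g$ is proper, closed, and convex. For some $0<\mu\le L$, we have $\Delta(x)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$.

Unlike [1], we need smooth convex sample losses and evaluate some samples at two points. We do not need bounded subgradients or uniformly bounded variance, and the growth in Assumption 3.2 may come from $g$.

Let $\kappa:=\beta L/\mu$ and $\kappa_0:=\beta L_0/\mu$, and choose

$$
T=\lceil10\sqrt\kappa\rceil,\qquad b\ge100\,\beta TL_0/L. \tag{2}
$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, if (2) holds and $N_k=N\ge200\kappa_0$ for all $k$, then*

$$
\mathbb E\,\Delta(x^K)\le2^{-K}\Delta(x^0)+\mathbb E\,\Phi(4\xi_N).
$$

In the Euclidean case, the residual is at most $8\operatorname{tr}\Sigma/(\mu N)$, which is the usual worst-case order. Section 4 shows that it can be much smaller.

A lower bound must perturb the instance, since the constant output $x^\star$ is exact for a fixed problem. We use linear perturbations of the same size as the sampling noise.

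**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $N=nm$. Draw independent $u_i\sim\mathcal N(0,\Sigma_i/m)$ and set $u=\frac1n\sum_iu_i$. Give worker $i$ a total of $m$ sample losses $f_i+\langle u_i+\zeta,\cdot\rangle$, with independent $\zeta\sim\mathcal N(0,\Sigma_i)$. Then every estimator $\widehat x$ satisfies*

$$
\mathbb E\,[F_u(\widehat x)-\min F_u]\ge\mathcal R(N)/4.
$$

*This holds even if the estimator sees all the data and knows $g$, every $f_i$, and every $\Sigma_i$.*

Theorem 3.3 draws a new anchor batch at each stage. If samples may be reused, one batch is enough.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, and suppose that every sample loss is $\mu$-strongly convex. Let $\widehat x$ minimize $g$ plus the average loss on one batch of size $N\ge16L_0/\mu$. Then $\mathbb E\,\Delta(\widehat x)\le\mathbb E\,\Phi(4\xi_N)$.*

To compare these bounds, define $N^\star(\epsilon):=\inf\{N>0:\mathcal R(N)\le\epsilon\}$.

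**Corollary 3.6.** *Under Assumptions 3.1 and 3.2, let $\epsilon\le\Delta(x^0)$, and suppose that*

$$
\mathbb E\exp\langle v,\nabla f_i(x^\star;\zeta)-\nabla f_i(x^\star)\rangle\le\exp(\nu^2v^\top\Sigma_iv/2)\qquad\text{for all }i,v.
$$

*Then Algorithm 1 reaches expected error $\epsilon$ with $\mathcal O(\sqrt\kappa\log(2\Delta(x^0)/\epsilon))$ rounds and*

$$
\mathcal O\Big(\big(\nu^2N^\star(\epsilon)+\beta\kappa_0+n\sqrt\kappa\big)\log\frac{2\Delta(x^0)}\epsilon\Big)
$$

*samples and gradient evaluations in total. In the setting of Theorem 3.5, $\mathcal O(\nu^2N^\star(\epsilon)+L_0/\mu+n)$ samples suffice. In the setting of Theorem 3.4, error $\epsilon$ requires $N\ge N^\star(\epsilon)/16$.*

The gain from adding workers therefore depends on the regularizer and need not be linear. Take $d=1$, $f(x)=\mu x^2/2$, and $\Sigma=\sigma^2$. For $g(x)=|x|$, $\mathcal R(N)$ decays exponentially. For the indicator of $[-1,1]$, it is of order $\sigma/\sqrt N$ as long as $N\le\sigma^2/\mu^2$.

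We now turn to the asymptotic constant. Here the noise needs only second moments, and the upper and lower bounds refer to the same neighborhood of the actual data distributions.

**Assumption 3.7.** The norm is Euclidean, $f$ is $\mu$-strongly convex, and $\Sigma\succ0$.

The solution map $S(u):=\arg\min F_u$ is then $1/\mu$-Lipschitz, and $\nabla\Phi=x^\star-S$. By Rademacher's theorem, $J:=\nabla^2\Phi$ exists almost everywhere, with $0\preceq J\preceq I/\mu$. Define

$$
d_\star:=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{\|u\|\le r}\ \operatorname{tr}\big(\Sigma J(u)\big).
$$

For a total budget of $N$ samples, let $\ell=\lceil\log_2N\rceil$ and use

$$
K=2\ell,\qquad b=N_1=\dots=N_\ell=n\lceil N^{3/4}/n\rceil,\qquad N_{\ell+2}=\dots=N_K=0. \tag{3}
$$

The anchor batch of stage $\ell+1$ receives the rest of the budget, which is $N-\mathcal O(N^{3/4}\log N)$. We take $T$ from (2), and run the algorithm with $(\mu/2,2L)$ in place of $(\mu,L)$ so that its parameters remain valid for nearby distributions. Denote the output by $\widehat x_N$.

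**Theorem 3.8.** *Under Assumptions 3.1, 3.2, and 3.7, schedule (3) uses $\mathcal O(\sqrt\kappa\log N)$ rounds. For large $N$,*

$$
\widehat x_N=S(\xi+e),\qquad \mathbb E\|e\|^2=\mathcal O(N^{-3/2}),
$$

*where $\xi$ is the gradient noise at $x^\star$ of the anchor batch of stage $\ell+1$. The constant depends only on $n,\mu,L,L_0$ and on upper bounds for $\Delta(x^0)$ and $\operatorname{tr}\Sigma$.*

This representation yields identification and efficiency together. If $S(u)$ lies in a set $\mathcal M$ for all small $u$, Markov's inequality gives $\mathbb P(\widehat x_N\notin\mathcal M)=\mathcal O(1/N)$. If $S$ is directionally differentiable at zero, the delta method gives $\sqrt N(\widehat x_N-x^\star)\Rightarrow\mathrm DS(0;Z)$. In the differentiable case, the limit is $\mathcal N(0,J(0)\Sigma J(0))$, which has the optimal form found in [12, 13].

Our main result needs none of this regularity. Let $\mathcal P_\delta$ contain all $P'=(P_1',\dots,P_n')$ with $|dP_i'/dP_i-1|\le\delta$, and let $\Delta'$ be the excess objective under $P'$.

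**Theorem 3.9.** *Under Assumptions 3.1, 3.2, and 3.7, for every $\delta\in(0,1/2]$,*

$$
\liminf_{N\to\infty}\ \inf_{\widehat x}\ \sup_{P'\in\mathcal P_\delta}N\,\mathbb E_{P'}\Delta'(\widehat x)\ \ge\ \frac{d_\star}2, \tag{4}
$$

*where the infimum is over all estimators that see $N/n$ samples from each worker. Algorithm 1 satisfies*

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{P'\in\mathcal P_\delta}N\,\mathbb E_{P'}\Delta'(\widehat x_N)\ \le\ d_\star. \tag{5}
$$

*If some matrix $\bar J$ satisfies $\operatorname{tr}(\Sigma\bar J)=d_\star$ and $J(u)\preceq\bar J+o(1)I$ as $u\to0$, then (5) holds with $d_\star/2$.*

## 4. Example: Sparse Logistic Regression

We evaluate the bounds analytically for the test problem of [1]:

$$
f_i(x;\zeta)=\ln(1+e^{-\langle\zeta,x\rangle})+\tfrac\vartheta2\|x\|_2^2,\qquad g(x)=\lambda\|x\|_1.
$$

Here $\zeta$ is a feature vector multiplied by its label, $\|\zeta\|_\infty\le1$, and $\lambda,\vartheta\in(0,1]$.

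**Finite samples.** Fix $\gamma\in(0,\lambda]$. The set $E_\gamma=\{j:|\nabla_jf(x^\star)|>\lambda-\gamma\}$ contains the support of $x^\star$. Let $s=|E_\gamma|$. The optimality conditions give

$$
\Delta(x)\ge\tfrac\vartheta2\|x-x^\star\|_2^2+\gamma\sum_{j\notin E_\gamma}|x_j|. \tag{6}
$$

Hence $2\vartheta\,\Phi(u)\le\sum_{j\in E_\gamma}u_j^2+\sum_{j\notin E_\gamma}(|u_j|-\gamma)_+^2$. Each coordinate of $\xi_N$ has variance at most $1/N$ and, by Hoeffding's inequality, tail at most $2e^{-Nt^2/2}$. Integrating the tail yields

$$
\mathbb E\,\Phi(4\xi_N)\le\frac8{\vartheta N}\Big(s+4d\,e^{-N\gamma^2/32}\Big).
$$

Since $\lambda\|x^\star\|_1\le F(0)<1$, we may add the constraint $\|x\|_1\le1/\lambda$ to $g$. By (6), Assumption 3.2 then holds in the $\ell_1$-norm with $1/\mu=2s/\vartheta+\gamma^{-2}$, and we may take $L=L_0=2$. Theorem 3.3 gives error $\epsilon\le1$ with

$$
\widetilde{\mathcal O}\Big(\frac s{\vartheta\epsilon}+\frac1{\gamma^2}+n\sqrt{s/\vartheta+\gamma^{-2}}\Big)
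$$

samples, where $d$ enters only through the hidden logarithms. A bound based on the total variance can be as large as $d/(\vartheta\epsilon)$.

**The exact constant.** Suppose $\Sigma\succ0$. Let $E=\{j:|\nabla_jf(x^\star)|=\lambda\}$ and $H=\nabla^2f(x^\star)$, and let $\bar J$ be $(H_{EE})^{-1}$ padded with zeros. By continuity of the optimality conditions,

$$
\operatorname{supp}x^\star\subseteq\operatorname{supp}S(u)\subseteq E
$$

for small $u$; see [22] for general results of this kind. Thus $h=J(u)v$ is supported on $E$. With $H_u=\nabla^2f(S(u))$, monotonicity of $\partial g$ gives $\langle h,v\rangle\ge h^\top H_uh$. Therefore

$$
v^\top J(u)v\le2\langle h,v\rangle-h^\top H_uh\le v_E^\top\big((H_u)_{EE}\big)^{-1}v_E,
$$

so $J(u)\preceq\bar J+o(1)I$.

This bound is attained. Take $x$ close to $x^\star$, with support $E$ and signs opposite to those of $\nabla_Ef(x^\star)$. Then $x=S(u)$ for $u_E=\nabla_Ef(x^\star)-\nabla_Ef(x)$ and $u_{E^c}=0$. Near this $u$, the support and signs stay fixed, so implicit differentiation gives equality above. By Theorem 3.9, the local minimax risk is asymptotically

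$$
\frac{\operatorname{tr}\big((H_{EE})^{-1}\Sigma_{EE}\big)}{2N}.
$$

Algorithm 1 attains it whether or not strict complementarity holds. With probability $1-\mathcal O(1/N)$, its output has support between $\operatorname{supp}x^\star$ and $E$.

## 5. Conclusion

The conjugate of the objective, evaluated at the pooled gradient noise, governs the statistical cost of composite FL. A one-pass algorithm attains this cost with accelerated communication, arbitrary heterogeneity, and a post-proximal output. Two gaps remain: the logarithm in the one-pass finite-sample bound, and the exact constant between $d_\star/2$ and $d_\star$ for general degenerate problems.

## 6. Appendix

### 6.1 Proof of Theorem 3.3

The function $\Phi$ is convex. Its definition and Assumption 3.2 give

$$
0\le\Phi(v)\le\frac{\|v\|_*^2}{2\mu},\qquad -\langle v,x-x^\star\rangle\le\tfrac14\Delta(x)+\tfrac14\Phi(4v). \tag{7}
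$$

Since $-\nabla f(x^\star)\in\partial g(x^\star)$, we also have $D_f(x,x^\star)\le\Delta(x)$. We first bound the noise in a gradient difference.

**Lemma 6.1.** *For fixed $x,y$ and a batch $\mathcal B$ of size $N$,*

$$
\mathbb E\|\xi_{\mathcal B}(x)-\xi_{\mathcal B}(y)\|_*^2\le\frac{8\beta L_0}ND_f(x,y).
$$

*Proof.* The conjugate $\omega^*$ is 1-smooth, vanishes at zero, and is at least $\|\cdot\|_*^2/(2\beta)$. For independent centered vectors $X_j$, applying smoothness one term at a time gives

$$
\mathbb E\Big\|\sum_jX_j\Big\|_*^2\le2\beta\,\mathbb E\,\omega^*\Big(\sum_jX_j\Big)\le\beta\sum_j\mathbb E\|X_j\|_*^2.
$$

Centering increases a second moment by at most a factor of four. Each sample loss $\varphi$ satisfies

$$
\|\nabla\varphi(x)-\nabla\varphi(y)\|_*^2\le2L_0D_\varphi(x,y). \tag{8}
$$

The expected values of $D_\varphi(x,y)$ average to $D_f(x,y)$ over the batch, which proves the claim. ∎

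Next, we analyze one inner loop. Let $q:=8\beta L_0T/(Lb)$, so that $q\le0.08$ by (2).

**Lemma 6.2.** *Condition on the history up to the start of an inner loop, and let $u=c-\nabla f(a)$. For any $w\in\operatorname{dom}g$ determined by this history and any $1\le t\le T$,*

$$
\mathbb E\Big[F_u(x_t)-F_u(w)+\frac{2L}{A_t}\|z_t-w\|^2\Big]\le\frac{4\beta L}{t^2}\|x_0-w\|^2+qD_f(a,w).
$$

*Proof.* The iterates have finite second moments, because $g$ has an affine minorant and both subproblems have quadratic growth. The error

$$
\varepsilon_t:=G_t-\nabla f(y_t)-u=\xi_{\mathcal B_t}(y_t)-\xi_{\mathcal B_t}(a)
$$

is conditionally centered. Lemma 6.1, applied to the pairs $(w,y_t)$ and $(a,w)$, gives

$$
\mathbb E\|\varepsilon_t\|_*^2\le\frac{16\beta L_0}b\big(\mathbb ED_f(w,y_t)+D_f(a,w)\big). \tag{9}
$$

Define $m_t(v):=f(y_t)+\langle u,y_t\rangle+\langle G_t,v-y_t\rangle+g(v)$. Smoothness and Young's inequality give

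$$
F_u(x_t)\le m_t(x_t)+L\|x_t-y_t\|^2+\frac{\|\varepsilon_t\|_*^2}{2L}.
$$

By the definition of $x_t$, we may replace it on the right by $(A_{t-1}x_{t-1}+tz_t)/A_t$. Convexity of $m_t$ and $t^2\le2A_t$ then yield

$$
A_tF_u(x_t)\le A_{t-1}m_t(x_{t-1})+t\,m_t(z_t)+2L\|z_t-z_{t-1}\|^2+\frac{A_t\|\varepsilon_t\|_*^2}{2L}. \tag{10}
$$

The function $\Psi_t:=\sum_{s\le t}s\,m_s+4L\,\omega(\cdot-x_0)$ is $4L$-strongly convex with minimizer $z_t$, and $\Psi_0(z_0)=0$. Hence

$$
t\,m_t(z_t)+2L\|z_t-z_{t-1}\|^2\le\Psi_t(z_t)-\Psi_{t-1}(z_{t-1}),\qquad \Psi_t(z_t)\le\Psi_t(w)-2L\|z_t-w\|^2.
$$

Moreover, $\mathbb E\,m_t(x_{t-1})\le\mathbb EF_u(x_{t-1})$ and $\mathbb E\,m_t(w)=F_u(w)-\mathbb ED_f(w,y_t)$. Summing (10), we obtain

$$
\mathbb E\big[A_t(F_u(x_t)-F_u(w))+2L\|z_t-w\|^2\big]\le2\beta L\|x_0-w\|^2+\sum_{s=1}^t\mathbb E\Big[\frac{A_s\|\varepsilon_s\|_*^2}{2L}-sD_f(w,y_s)\Big].
$$

By (9), $A_s\le sT$, and $q\le1$, the $s$-th summand is at most $qsD_f(a,w)$. Dividing by $A_t\ge t^2/2$ proves the lemma. ∎

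Now consider a stage with $a=x^{k-1}$ and an anchor batch of size $N$. Write $u=\xi_N+e_1$, where $e_1=\xi_{\mathcal A}(a)-\xi_{\mathcal A}(x^\star)$. We have

$$
\Delta(x^k)=F_u(x^k)-F_u(x^\star)-\langle\xi_N+e_1,x^k-x^\star\rangle.
$$

Applying (7) to $\xi_N$ and to $e_1$, and rearranging, gives

$$
\Delta(x^k)\le2\big(F_u(x^k)-F_u(x^\star)\big)+\tfrac12\Phi(4\xi_N)+\frac4\mu\|e_1\|_*^2.
$$

Lemma 6.2 with $w=x^\star$, Lemma 6.1, and Assumption 3.2 therefore imply

$$
\mathbb E\Delta(x^k)\le\Big(\frac{16\kappa}{T^2}+2q+\frac{32\kappa_0}N\Big)\mathbb E\Delta(x^{k-1})+\tfrac12\mathbb E\Phi(4\xi_N).
$$

Each of the three terms in parentheses is at most $0.16$. Iterating proves Theorem 3.3. ∎

### 6.2 Proof of Theorem 3.4

Convexity and $\Phi(0)=0$ imply

$$
\mathcal R(\alpha^2N)\le\mathcal R(N)/\alpha\qquad\text{for }\alpha\ge1. \tag{11}
$$

Let $\bar\zeta_i$ be the mean noise of worker $i$. The statistic $u_i+\bar\zeta_i$ is sufficient for $u_i$, and its two summands are independent with the same law. Thus $\widehat u:=\mathbb E[u\mid\text{data}]=\frac1{2n}\sum_i(u_i+\bar\zeta_i)$. In particular, $u\sim\mathcal N(0,\Sigma/N)$ and $\widehat u\sim\mathcal N(0,\Sigma/(2N))$.

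We have the identity

$$
F_u(x)-\min F_u=\Delta(x)+\langle u,x-x^\star\rangle+\Phi(u). \tag{12}
$$

Set $x=\widehat x$, and condition on the data and the estimator's randomness. The first two terms have conditional mean $\Delta(\widehat x)+\langle\widehat u,\widehat x-x^\star\rangle\ge-\Phi(\widehat u)$. By (11), the risk is therefore at least

$$
\mathcal R(N)-\mathcal R(2N)\ge(1-2^{-1/2})\mathcal R(N)\ge\mathcal R(N)/4.\qquad∎
$$

### 6.3 Proof of Theorem 3.5

Let $\varphi_1,\dots,\varphi_N$ be the sample losses. Set $\widehat F=\frac1N\sum_j\varphi_j+g$ and $\mathcal G=\mathbb E[F(\widehat x)-\widehat F(\widehat x)]$. Strong convexity gives $\|\widehat x-x^\star\|\le\|\xi_N\|_*/\mu$, so $\mathcal G$ is finite. Since $\mathbb E\widehat F(\widehat x)\le F(x^\star)$, we have $\mathbb E\Delta(\widehat x)\le\mathcal G$.

Replace $\varphi_j$ by an independent sample loss $\widetilde\varphi_j$ from the same worker, and call the new minimizer $\widehat x^j$. Adding the strong convexity inequalities for the two empirical objectives gives

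$$
\mu\|\widehat x-\widehat x^j\|^2\le\tfrac1N\big[\varphi_j(\widehat x^j)-\varphi_j(\widehat x)+\widetilde\varphi_j(\widehat x)-\widetilde\varphi_j(\widehat x^j)\big].
$$

By exchangeability of $\varphi_j$ and $\widetilde\varphi_j$, it follows that $\frac1N\sum_j\mathbb E\|\widehat x-\widehat x^j\|^2\le2\mathcal G/(\mu N)$.

Let $D_j:=D_{\varphi_j}(\cdot,x^\star)$. By (8), $\sqrt{D_j}$ is $\sqrt{L_0/2}$-Lipschitz. Define $p,\widehat p\ge0$ by

$$
p^2=\frac1N\sum_j\mathbb ED_j(\widehat x^j)=\mathbb ED_f(\widehat x,x^\star)\le\mathcal G,\qquad \widehat p^{\,2}=\frac1N\sum_j\mathbb ED_j(\widehat x).
$$

Minkowski's inequality gives $p-\widehat p\le\sqrt{L_0\mathcal G/(\mu N)}\le\sqrt{\mathcal G}/4$. Hence $p^2-\widehat p^{\,2}\le2p(p-\widehat p)\le\mathcal G/2$. Expanding the losses at $x^\star$ and using (7), we get

$$
\mathcal G=p^2-\widehat p^{\,2}-\mathbb E\langle\xi_N,\widehat x-x^\star\rangle\le\tfrac12\mathcal G+\tfrac14\mathcal G+\tfrac14\mathbb E\Phi(4\xi_N).
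$$

Thus $\mathcal G\le\mathbb E\Phi(4\xi_N)$. ∎

### 6.4 Proof of Corollary 3.6

We use the following comparison theorem [23]. There is a universal constant $c_0$ such that, if $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|_2^2/2}$ for all $v$, then $\mathbb E\psi(X)\le\mathbb E\psi(c_0Z_0)$ for every convex $\psi$, where $Z_0$ is standard Gaussian.

Apply it to $X=\sqrt N\,\Sigma^{-1/2}\xi_N/\nu$ on the range of $\Sigma$. This gives

$$
\mathbb E\Phi(4\xi_N)\le\mathcal R\big(N/(4c_0\nu)^2\big).
$$

By (11), the right side is at most $\epsilon/2$ when $N>64c_0^2\nu^2N^\star(\epsilon)$. The smallest admissible $b$ in (2) satisfies $Tb=\mathcal O(\beta\kappa_0+n\sqrt\kappa)$. The upper bounds now follow from Theorem 3.3 with $K=\lceil\log_2(2\Delta(x^0)/\epsilon)\rceil$ and from Theorem 3.5.

Conversely, risk at most $\epsilon$ in Theorem 3.4 forces $\mathcal R(16N)\le\mathcal R(N)/4\le\epsilon$. ∎

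### 6.5 Proof of Theorem 3.8

In this proof, $\mu$ and $L$ denote the constants supplied to the algorithm. By Theorem 3.3 and (7), the anchor $a=x^\ell$ satisfies $\mathbb E\Delta(a)=\mathcal O(N^{-3/4})$. All later stages share the same $u=\xi+e_1$, and Lemma 6.1 gives $\mathbb E\|e_1\|^2=\mathcal O(N^{-7/4})$.

Let $\Gamma_k:=F_u(x^k)-\min F_u$. Since $\mathbb E[u\mid a]=0$, (12) and (7) give $\mathbb E\Gamma_\ell=\mathcal O(N^{-3/4})$. Apply Lemma 6.2 with $w=S(u)$, using $D_f(a,w)\le\Gamma_\ell$ and $\|x^{k-1}-w\|^2\le2\Gamma_{k-1}/\mu$. For $k>\ell$, we obtain

$$
\mathbb E\Gamma_k\le0.08\,\mathbb E\Gamma_{k-1}+q\,\mathbb E\Gamma_\ell,\qquad q=\mathcal O(N^{-3/4}).
$$

Hence $\mathbb E\Gamma_{K-1}=\mathcal O(N^{-3/2})$.

In the last stage, Lemma 6.2 shows that every $x_t$ and $z_t$ has mean squared distance $\mathcal O(N^{-3/2})$ from $w$. The same holds for their convex combinations $y_t$. By (9), also $\mathbb E\|\varepsilon_T\|^2=\mathcal O(N^{-3/2})$.

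The final proximal step satisfies $0\in G_T+2L(x_T-y_T)+\partial g(x_T)$. This is the optimality condition for $x_T=S(\xi+e)$, where

$$
e=e_1+\varepsilon_T+\nabla f(y_T)-\nabla f(x_T)+2L(x_T-y_T).
$$

The preceding estimates give $\mathbb E\|e\|^2=\mathcal O(N^{-3/2})$. ∎

### 6.6 Proof of Theorem 3.9

Primes denote objects associated with $P'\in\mathcal P_\delta$. Sample Bregman divergences are nonnegative, so $(1-\delta)D_f\le D_{f'}\le(1+\delta)D_f$. Thus $f'$ is $\mu/2$-strongly convex and $2L$-smooth. Constants below may depend on the fixed problem.

**Upper bound.** We first compare $J'$ with $J$. The map $W=\nabla f'-\nabla f$ is $\delta L_0$-Lipschitz, and $W(x^\star)=\mathcal O(\delta)$. The optimality conditions give

$$
S(w)=S'(\Theta(w)),\qquad \Theta(w):=w-W(S(w)).
$$

For small $\delta$, the map $\Theta$ is a bi-Lipschitz bijection, with $\Theta(0)=\mathcal O(\delta)$ and Jacobian $I+\mathcal O(\delta)$. Both $\Theta$ and its inverse preserve null sets, so the chain rule gives

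$$
J'(\Theta(w))=J(w)+\mathcal O(\delta)\quad\text{for almost every }w. \tag{13}
$$

Also, $\|\Theta(w)\|\le\delta$ implies $w=\mathcal O(\delta)$. In particular, $S'(0)=x^\star+\mathcal O(\delta)$ and $\Sigma'=\Sigma+\mathcal O(\delta)$. The quantities $\Delta'(x^0)$ and $\operatorname{tr}\Sigma'$ are uniformly bounded, so Theorem 3.8 holds uniformly on $\mathcal P_\delta$.

Next, we replace the noise by a Gaussian. Define

$$
\chi(v):=\Delta'(S'(v))=\langle\nabla\Phi'(v),v\rangle-\Phi'(v).
$$

Since $\nabla\Phi'$ is $2/\mu$-Lipschitz and vanishes at zero,

$$
|\chi(v)-\chi(\widetilde v)|\le\frac4\mu(\|v\|+\|\widetilde v\|)\|v-\widetilde v\|. \tag{14}
$$

The squared sample gradients at $S'(0)$ are uniformly integrable over $\mathcal P_\delta$, by smoothness and the bound on the density ratios. Any sequence of instances has a subsequence on which $\Sigma'$ converges. Along it, the Lindeberg theorem gives convergence of $\sqrt N\xi$ in distribution, and the second moments converge as well. It follows that the 2-Wasserstein distance between $\sqrt N(\xi+e)$ and $Z'\sim\mathcal N(0,\Sigma')$ tends to zero uniformly. By (14),

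$$
N\,\mathbb E_{P'}\Delta'(\widehat x_N)=N\,\mathbb E\chi(Z'/\sqrt N)+o(1)
$$

uniformly on $\mathcal P_\delta$.

Because $\Phi'\ge0$, Gaussian integration by parts for the Lipschitz map $\nabla\Phi'$ gives

$$
N\,\mathbb E\chi(Z'/\sqrt N)\le\sqrt N\,\mathbb E\langle\nabla\Phi'(Z'/\sqrt N),Z'\rangle=\mathbb E\operatorname{tr}\big(\Sigma'J'(Z'/\sqrt N)\big).
$$

The event $\|Z'\|>\delta\sqrt N$ contributes $o(1)$. On its complement, (13) bounds the trace almost surely by $d_\star+o_\delta(1)$, where $o_\delta(1)\to0$ as $\delta\to0$. This proves (5).

If $\bar J$ exists, (13) and Fubini's theorem give, for almost every $\|v\|\le\delta$,

$$
\chi(v)=\int_0^1t\,v^\top J'(tv)v\,dt\le\tfrac12v^\top\bar Jv+o_\delta(1)\|v\|^2.
$$

Taking expectations, and using (14) for the Gaussian tail, yields the constant $\frac12\operatorname{tr}(\Sigma\bar J)=d_\star/2$.

**Lower bound.** Choose bounded, centered functions $h_i(\zeta)\in\mathbb R^d$ that approximate $\nabla f_i(x^\star;\zeta)-\nabla f_i(x^\star)$ in $L^2(P_i)$. For small $\theta\in\mathbb R^d$, the distributions $dP_i^\theta=(1+\langle\theta,h_i\rangle)dP_i$ form a member of $\mathcal P_\delta$. Its objective $F^\theta=F+\langle\theta,\phi\rangle$ is affine in $\theta$. Here and below,

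$$
\phi(x):=\frac1n\sum_i\mathbb E[h_if_i(x;\zeta)],\qquad B(x):=\frac1n\sum_i\mathbb E[\nabla f_i(x;\zeta)h_i^\top],\qquad \mathcal I(\theta):=\frac1n\sum_i\mathbb E\frac{h_ih_i^\top}{1+\langle\theta,h_i\rangle},
$$

with expectations under $P_i$. The Jacobian of $\phi$ is $B^\top$, which is Lipschitz. The data have Fisher information $N\mathcal I(\theta)$. As the approximation improves, $B_\star:=B(x^\star)$ and $\mathcal I(0)$ both tend to $\Sigma$, so we may assume that they are invertible.

We now find a nearby parameter at which the convex function $V(\theta):=-\min F^\theta$ has a second-order expansion. On a small ball $\|w\|<r$, define

$$
\theta(w):=B(S(w))^{-1}w.
$$

The optimality conditions show that $S(w)$ minimizes $F^{\theta(w)}$. The map $\theta(w)-B_\star^{-1}w$ is $\mathcal O(r)$-Lipschitz. Hence $\theta(\cdot)$ is bi-Lipschitz onto an open neighborhood of zero.

On this neighborhood, $-\phi(S(w))$ is a continuous selection of subgradients of $V$, so it equals $\nabla V(\theta(w))$. For almost every $w$, both $S$ and $\theta(\cdot)$ are differentiable at $w$. For such $w$, the gradient $\nabla V$ is differentiable at $\theta_0:=\theta(w)$, with

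$$
M:=\nabla^2V(\theta_0)=B_\star^\top J(w)B_\star+\mathcal O(r),\qquad M\succeq0.
$$

By the definition of $d_\star$, we can choose such a $w$ with $\operatorname{tr}(\Sigma J(w))\ge d_\star-r$.

Let $Y$ have a smooth, compactly supported density with finite Fisher information matrix $\mathcal I_Y$. For fixed $\alpha>0$, use the prior $\theta=\theta_0+\alpha Y/\sqrt N$, and let $\widehat\theta=\mathbb E[\theta\mid\text{data}]$. Since $F^\theta$ is affine in $\theta$, every estimator satisfies

$$
\mathbb E[F^\theta(\widehat x)\mid\text{data},\widehat x]=F^{\widehat\theta}(\widehat x)\ge-V(\widehat\theta).
$$

Both $\theta$ and $\widehat\theta$ lie within $\mathcal O(N^{-1/2})$ of $\theta_0$. Expanding $V$ there, we find that the Bayes risk is at least

$$
\mathbb E[V(\theta)-V(\widehat\theta)]=\tfrac12\mathbb E\big[(\theta-\widehat\theta)^\top M(\theta-\widehat\theta)\big]+o(1/N).
$$

For a smooth positive likelihood and a prior of this type, the van Trees inequality [24] bounds the error matrix by the inverse of the sum of the expected data information and the prior information:

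$$
\mathbb E\big[(\theta-\widehat\theta)(\theta-\widehat\theta)^\top\big]\succeq\big(N\,\mathbb E\,\mathcal I(\theta)+N\mathcal I_Y/\alpha^2\big)^{-1}.
$$

Letting $N\to\infty$ and then $\alpha\to\infty$, the left side of (4) is at least

$$
\tfrac12\operatorname{tr}\big(M\,\mathcal I(\theta_0)^{-1}\big)=\tfrac12\operatorname{tr}\big(J(w)B_\star\mathcal I(0)^{-1}B_\star^\top\big)+\mathcal O(r).
$$

Finally, let $r\to0$ and then improve the approximations $h_i$. The matrix $B_\star\mathcal I(0)^{-1}B_\star^\top$ tends to $\Sigma$, and $J$ is uniformly bounded. This gives the lower bound $d_\star/2$ and proves (4). ∎
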